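# A Squared-Logarithm Lower Bound for Deterministic Projection Methods for Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the matrix $M$ of a monotone affine variational inequality has condition number at most $\kappa$ on every face of the feasible polyhedron. We show that for every fixed $\kappa>1$, a deterministic method that accesses the polyhedron only through projections needs $\Omega(\log^2(1/\varepsilon))$ of them, in the worst case, to reach relative residual $\varepsilon$. Hence no such method has a global linear rate that depends only on $\kappa$. The hard problems have dimension $O(\log^3(1/\varepsilon))$, and $M$ can be an orthogonal projector. The bound also covers the auxiliary problems of Ferris and Mangasarian with parameter $\gamma\ge\|M\|/2$. An algorithm shows that the squared logarithm is sharp for symmetric problems and for bilinear saddle point problems. For $\kappa\ge2$ and small $\varepsilon$, their complexities are $\sqrt\kappa\log^2(1/\varepsilon)$ and $\kappa\log^2(1/\varepsilon)$ respectively, up to a factor $O(\log^2\kappa)$.

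**Mathematics Subject Classification:** 90C33, 90C60, 65K15

**Keywords:** affine variational inequality, auxiliary problem method, projection method, global convergence rate, oracle complexity

## 1 Introduction

Let $X=\{z\in R^n\mid Az\ge b\}$, and let $M$ be positive semi-definite, not necessarily symmetric. The monotone affine variational inequality asks for $z^*\in X$ with

$$(z-z^*)^\top(Mz^*+q)\ge0,\quad\forall z\in X.\tag{1.1}$$

We assume that the solution set $X^*$ is nonempty, and we scale the data so that $\|M\|=1$. Given an initial point $z^0$, put $D=\mathrm{dist}(z^0,X^*)$. We call $z$ an *$\varepsilon$-solution* if

$$R(z):=\|z-P_X(z-Mz-q)\|\le\varepsilon D.$$

Ferris and Mangasarian [5] associated with (1.1) the auxiliary problem

$$\min_{z\in X}\ (z-z^k)^\top(Mz+q)+\tfrac\gamma2\|z-z^k\|^2.\tag{1.2}$$

Yao [16] studied the resulting iteration under a condition $z^\top Mz\ge\tau\|Mz\|^2$ with $\gamma>1/(2\tau)$, and stated a global $R$-linear rate with factor $\|(2M+\gamma I)^{-1}(M+\gamma I)\|$. This factor involves neither $q$ nor $b$, but it is at least one whenever $M$ is singular.

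For singular matrices, linear convergence is derived from error bounds [5, 9, 13], whose constants or regions of validity depend on $q$ and $b$. The same dependence appears in the rates of primal-dual methods for linear programming [2, 6], where it accounts for a long initial phase [8]. Cole, Hertrich, Tao and Végh [4] reduced it to a logarithmic dependence for linear programs. Their iteration bound is polynomial in the dimension and a circuit imbalance measure, and cubic in a logarithm of the data and the accuracy.

It is natural to hope that some method solves (1.1) as fast as one can solve the worst linear system on a face of $X$. To make this precise, let $\Pi_F$ be the orthogonal projector onto the subspace parallel to a nonempty face $F$, and define the *face condition number*

$$\kappa(M,X)=\max_F\|(\Pi_FM\Pi_F)^+\|.$$

The maximum includes $F=X$, and it is bounded in terms of $M$ and $A$ alone. When $M$ is symmetric and $\kappa(M,X)\le\kappa$, the plain projection method eventually contracts the objective error by the factor $\kappa/(\kappa+1)$, whatever $q$ is (Proposition 2.1).

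In this paper a *method* is a deterministic algorithm that knows $M,q,z^0$ and an upper bound $\kappa\ge1$ on $\kappa(M,X)$. It may compute and store anything, but it learns about $X$ only through *steps*

$$(c,\sigma)\ \longmapsto\ \arg\min_{z\in X}\ \tfrac12z^\top(I+\sigma S)z-c^\top z,\qquad c\in R^n,\quad0\le\sigma\le4,\tag{1.3}$$

where $S=(M+M^\top)/2$. Projections are the steps with $\sigma=0$. Problem (1.2) is a step whenever $\gamma\ge1/2$, and for every $\gamma>0$ when $M$ is skew-symmetric. If Yao's inequality holds on $R^n$, then $\tau\le1$, so his range of $\gamma$ is covered.

We call (1.1) *symmetric* if $M=M^\top$, and *bilinear* if

$$X=X_1\times X_2,\qquad M=\begin{pmatrix}0&E^\top\\-E&0\end{pmatrix}.$$

Put $\theta=\sqrt\kappa$ in the first case and $\theta=\kappa$ in the second. We prove that for every $\kappa>1$ and all sufficiently small $\varepsilon$, the optimal worst-case number of steps for either class, over all dimensions, lies between

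$$c_1\frac{\sqrt{\theta^2-1}}{\log^2(2\theta)}\,\log^2\frac1\varepsilon\qquad\text{and}\qquad c_2\,\theta\log^2\frac1\varepsilon,\tag{1.4}$$

where $c_1,c_2>0$ are absolute constants. Thus the hope above fails even when $\kappa$ is arbitrarily close to one. For fixed $\kappa$, the best guarantee after $k$ steps is $\exp(-\Theta(\sqrt k))$.

The lower bound (Theorem 3.1) is our main result. The earlier lower bounds known to us in terms of a condition number, such as those in [2, 11], contain a single logarithm. Sublinear lower bounds for bilinear problems are given in [12]. We use the resisting oracle of Nemirovsky and Yudin [11], which Woodworth and Srebro [15] applied to proximal steps. The new ingredient is a well-conditioned polyhedral function that reveals information quickly only for step sizes in a bounded window.

The upper bound (Theorem 2.1) shows that the lower bound is sharp in $\varepsilon$. Its two accuracy scales resemble double scaling for network flows [1]. It rests on a Lipschitz property of solution sets of the kind studied in [7, 10], and its inner loop is Tseng's splitting method [14].

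Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B^+$ is the Moore–Penrose inverse, and $\log$ is the natural logarithm. We write $P_X$ for the projection onto $X$, $N_X$ for its normal cone, and $N_F$ for the common value of $N_X$ on the relative interior of a face $F$. The conjugate of a convex function $f$ is $f^*$.

## 2 Algorithm and Convergence

We state the algorithm for the inclusion $0\in\mathcal T(x,y)$, where

$$\mathcal T(x,y)=\big(q_1+E^\top y+N_{X_1}(x)\big)\times\big(q_2+Wy-Ex+N_{X_2}(y)\big).\tag{2.1}$$

Here $X_1,X_2$ are polyhedra, $\|E\|\le1$, and $W$ is positive semi-definite. Moreover, either $W=0$ or $X_2$ is the whole space. The operator $\mathcal T$ is maximal monotone.

**Algorithm 2.1**

**Step 1.** Choose $\theta\ge1$ and $(x^0,y^0)$, and put $\lambda=80\theta$. Let $(x_{ij},y_{ij})=(x^0,y^0)$ whenever $i<0$ or $j<0$. Visit the pairs $i,j\ge0$ in order of increasing $i+j$.

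**Step 2.** At the pair $(i,j)$, put $\omega=4^{i-j}$, $x^c=x_{i+1,j-2}$ and $y^c=y_{i-2,j+1}$. Starting from $(x,y)=(x^c,y^c)$, repeat $\lceil18\lambda\rceil$ times:

$$\begin{aligned}
x'&=P_{X_1}\Big[(2+1/\lambda)^{-1}\big(2x+x^c/\lambda-\omega(E^\top y+q_1)\big)\Big],\\
y'&=P_{X_2}\Big[\big((2+1/\lambda)I+W/\omega\big)^{-1}\big(2y+y^c/\lambda+(Ex-q_2)/\omega\big)\Big],\\
(x,y)&\leftarrow\Big(x'-\tfrac\omega2E^\top(y'-y),\ y'+\tfrac1{2\omega}E(x'-x)\Big).
\end{aligned}$$

**Step 3.** Store the result as $(x_{ij},y_{ij})$, and return to Step 2 with the next pair.

The following assumption allows us to write (1.1) in the form (2.1).

**Assumption 2.1** We have $\kappa(M,X)\le\kappa$ with $\kappa\ge1$, and one of the following holds:

(a) $z^\top Mz=0$ implies $Mz=0$, for all $z\in R^n$;

(b) the problem is bilinear.

Case (a) is the hypothesis of [16], imposed on all of $R^n$. In this case the skew part $M-S$ vanishes on $\ker S$. Hence

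$$M=EGE,\qquad E=S^{1/2},\qquad G=I+E^+(M-S)E^+,$$

and $x^\top Gx=\|x\|^2$ for all $x$. We take

$$X_1=X,\quad X_2=R^n,\quad(q_1,q_2)=(q,0),\quad W=G^{-1},\quad g=\|G\|,\quad\theta=g^2\sqrt\kappa.$$

The zeros of $\mathcal T$ are the pairs $(z^*,GEz^*)$ with $z^*\in X^*$. We start at $(z^0,GEz^0)$ and output $z^k=x_{kk}$ for $k\ge1$. For symmetric $M$ we have $G=I$ and $g=1$.

In case (b) we take $q=(q_1,q_2)$, $W=0$, $g=1$ and $\theta=\kappa$. We start at $(x^0,y^0)=z^0$ and output $z^k=(x_{kk},y_{kk})$.

In both cases an inner iteration uses one projection onto $X$.

**Lemma 2.1** *Suppose that Assumption 2.1 holds. Let $F_1,F_2$ be faces of $X_1,X_2$, let $\alpha>0$, and put*

$$C=\Pi_{F_2}E\Pi_{F_1},\qquad W_\alpha=W+\alpha I,\qquad L=\alpha W_\alpha+CC^\top.$$

*Then $\|L^{-1}C\|\le\theta$ and $\|C^\top L^{-1}\|\le\theta$.*

**Proof.** We first show that $\|C^+\|\le\theta/g$. In case (b), the positive singular values of $C$ are those of $\Pi_FM\Pi_F$ for $F=F_1\times F_2$, so the claim holds.

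In case (a), put $M_1=\Pi_{F_1}M\Pi_{F_1}=C^\top GC$. Since $x^\top M_1x=\|Cx\|^2$, the range of $M_1$ is that of $C^\top$. Let $x$ be a unit right singular vector of $C$ with singular value $s>0$, and put $x'=M_1^+x$. Then $M_1x'=x$ and $\|Cx'\|^2=x'^\top x\le\kappa$. Hence $1=x^\top M_1x'\le sg\sqrt\kappa$, which proves the claim.

Next, $\|Wy\|\,\|y\|\le g\,y^\top Wy$ for all $y$. This is trivial in case (b), and follows by writing $y=Gx$ in case (a). By the triangle inequality, the same estimate holds for $W_\alpha$.

Let $y=L^{-1}Cr$ and $y_0=(C^+)^\top r$. Then $\alpha W_\alpha y=CC^\top(y_0-y)$, so $(y_0-y)^\top W_\alpha y\ge0$. Therefore

$$\|W_\alpha y\|\,\|y\|\le g\,y^\top W_\alpha y\le g\|W_\alpha y\|\,\|y_0\|,$$

which gives $\|y\|\le\theta\|r\|$. The same argument with $W^\top$ in place of $W$ gives the second bound. □

The next lemma combines the first residual of one point with the second residual of another.

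**Lemma 2.2** *Suppose that Assumption 2.1 holds, and let $(r,s)\in\mathcal T(x,y)$ and $(r',s')\in\mathcal T(x',y')$. Then there is $(\bar x,\bar y)$ such that*

$$(r,s')\in\mathcal T(\bar x,\bar y),\qquad\|\bar x-x\|\le\theta\|s-s'\|,\qquad\|\bar y-y'\|\le\theta\|r-r'\|.$$

**Proof.** For $\alpha>0$ and $v=(v_1,v_2)$, let $p=(x_\alpha(v),y_\alpha(v))$ be the unique solution of

$$v\in\mathcal Tp+\alpha\big(p-(x,y')\big).$$

Let $v$ move along a segment. For faces $F_1,F_2$, consider the parameters at which $p\in F_1\times F_2$ with normal vector in $N_{F_1}\times N_{F_2}$. They form a projection of a polyhedron, hence a closed interval. Finitely many such intervals cover the segment. On each of them the increments satisfy

$$\alpha\,\Delta x+C^\top\Delta y=\Pi_{F_1}\Delta v_1,\qquad W_\alpha\Delta y-C\Delta x=\Pi_{F_2}\Delta v_2.$$

If $\Delta v_2=0$, then $\Delta y=L^{-1}C\Delta v_1$. If $\Delta v_1=0$, then $\Delta x=-C^\top L^{-1}\Pi_{F_2}\Delta v_2$. Lemma 2.1 now yields

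$$\|x_\alpha(r,s')-x_\alpha(r,s)\|\le\theta\|s-s'\|,\qquad\|y_\alpha(r,s')-y_\alpha(r',s')\|\le\theta\|r-r'\|.\tag{2.2}$$

If $\mathcal T^{-1}v$ is nonempty, then as $\alpha\downarrow0$ the point $(x_\alpha(v),y_\alpha(v))$ tends to the projection of $(x,y')$ onto $\mathcal T^{-1}v$ [3, Chapter 23]. This set is a Cartesian product. Indeed, in case (b) it is a set of saddle points, and in case (a) its second component is unique because $W$ is positive definite.

Hence $x_\alpha(r,s)\to x$ and $y_\alpha(r',s')\to y'$. By (2.2), the points $(x_\alpha(r,s'),y_\alpha(r,s'))$ remain bounded. Since the graph of $\mathcal T$ is closed, any cluster point has the required properties. □

**Theorem 2.1** *Suppose that Assumption 2.1 holds. Algorithm 2.1 produces $z^k$ after at most $(k+1)(2k+1)\lceil1440\theta\rceil$ projections, and*

$$R(z^k)\le6g\,4^{-k}D.$$

*In particular, $O(\theta\log^2(g/\varepsilon))$ projections give an $\varepsilon$-solution for $0<\varepsilon\le1/2$.*

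**Proof.** Put $e_i=4^{-i}gD/\theta$ for all integers $i$. We show by induction on $i+j$ that for $i,j\ge0$ there are $(r_{ij},s_{ij})\in\mathcal T(\hat x_{ij},\hat y_{ij})$ with

$$\|r_{ij}\|\le e_i,\quad\|s_{ij}\|\le e_j,\quad\|x_{ij}-\hat x_{ij}\|\le\theta e_j,\quad\|y_{ij}-\hat y_{ij}\|\le\theta e_i.\tag{2.3}$$

To each entry with a negative index we attach zero residuals and a zero $(x^*,y^*)$ of $\mathcal T$ with $\|x^0-x^*\|,\|y^0-y^*\|\le gD$. The first three inequalities in (2.3) then hold if $j<0$. The first, second and fourth hold if $i<0$. These are the only ones needed below.

Fix $i,j\ge0$, and apply Lemma 2.2 to the points attached to $(i+1,j-2)$ and $(i-2,j+1)$. We obtain $(\bar r,\bar s)\in\mathcal T(\bar x,\bar y)$ with

$$\|\bar r\|\le e_i/4,\quad\|\bar s\|\le e_j/4,\quad\|\bar x-x^c\|\le33\theta e_j,\quad\|\bar y-y^c\|\le33\theta e_i.$$

Rescale points as $p=(x/e_j,y/e_i)$ and residuals as $(r/e_i,s/e_j)$. Their pairing is multiplied by a positive constant, so the rescaled operator $\widetilde{\mathcal T}$ is maximal monotone. Define

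$$\hat p=(I+\lambda\widetilde{\mathcal T})^{-1}p^c,\qquad\hat v=(p^c-\hat p)/\lambda\in\widetilde{\mathcal T}\hat p.$$

The map $p^c\mapsto\hat v$ is the Yosida approximation. It is $1/\lambda$-Lipschitz, and its norm at $\bar p$ is at most that of any element of $\widetilde{\mathcal T}\bar p$ [3, Chapter 23]. Thus

$$\|\hat v\|\le\frac{\sqrt2}4+\frac{33\sqrt2\,\theta}{\lambda}<1.$$

This gives the first two inequalities in (2.3), and also $\|p^c-\hat p\|\le\lambda$.

Write $\widetilde{\mathcal T}p+(p-p^c)/\lambda=\mathcal Ap+\mathcal Kp$, where $\mathcal K(p_1,p_2)=(E^\top p_2,-Ep_1)$. This operator is strongly monotone with modulus $1/\lambda$, and its zero is $\hat p$. In the new variables an inner iteration reads

$$p'=(I+\tfrac12\mathcal A)^{-1}(p-\tfrac12\mathcal Kp),\qquad p^+=p'-\tfrac12\mathcal K(p'-p).$$

Since $2(p-p^+)\in(\mathcal A+\mathcal K)p'$ and $\|\mathcal K\|\le1$, we have

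$$\begin{aligned}
\|p^+-\hat p\|^2&=\|p-\hat p\|^2-2\langle p-p^+,p'-\hat p\rangle-\|p-p'\|^2+\|p^+-p'\|^2\\
&\le\|p-\hat p\|^2-\tfrac1\lambda\|p'-\hat p\|^2-\tfrac34\|p-p'\|^2\\
&\le\big(1-\tfrac1{2\lambda}\big)\|p-\hat p\|^2.
\end{aligned}$$

After $\lceil18\lambda\rceil$ iterations the distance to $\hat p$ is at most $e^{-4.5}\lambda<\theta$. This completes the proof of (2.3).

Finally, $R$ is $3$-Lipschitz, and $R(z)\le\|v\|$ for every $v\in Mz+q+N_X(z)$. In case (a) we use $v=r_{kk}-EGs_{kk}$ at $\hat x_{kk}$. In case (b) we use $v=(r_{kk},s_{kk})$ at $(\hat x_{kk},\hat y_{kk})$. Both give $R(z^k)\le6\theta e_k$. There are $(k+1)(2k+1)$ entries with $i+j\le2k$, and the result follows. □

**Remark** For symmetric $M$, each $y$ in the algorithm can be represented as $E\tilde y$, so only projections and products with $M$ are needed. The same operations suffice in case (b). For nonsymmetric $M$ in case (a), the algorithm also solves linear systems that do not involve $X$, and these are not counted.

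For comparison, we record the eventual rate of the plain projection method. The argument is the classical one behind [9, 13].

**Proposition 2.1** *Let $M$ be symmetric with $\kappa(M,X)\le\kappa$. Let $\phi(z)=\frac12z^\top Mz+q^\top z$ have minimum $\phi_{\min}$ on $X$, and let $z^{k+1}=P_X(z^k-Mz^k-q)$. Then, for all large $k$,*

$$\phi(z^{k+1})-\phi_{\min}\le\frac\kappa{\kappa+1}\big(\phi(z^k)-\phi_{\min}\big).$$

**Proof.** Put $v^k=(I-M)(z^k-z^{k+1})$, and let $F$ be the face containing $z^{k+1}$ in its relative interior. Then $v^k\in Mz^{k+1}+q+N_F$. For $k\ge1$ we have

$$\phi(z^k)-\phi(z^{k+1})\ge\tfrac12\|z^k-z^{k+1}\|^2\ge\tfrac12\|v^k\|^2,$$

so $v^k\to0$. The sets $MF+q+N_F$ are closed and finite in number. Hence, for large $k$, there is $z^*\in F$ with $0\in Mz^*+q+N_F$. This point is a solution, and $\Pi_Fv^k=\Pi_FM\Pi_F(z^{k+1}-z^*)$. It follows that

$$\phi(z^{k+1})-\phi_{\min}=\tfrac12(z^{k+1}-z^*)^\top M(z^{k+1}-z^*)\le\tfrac\kappa2\|v^k\|^2.$$

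Combining the two displays proves the claim. □

## 3 Lower Bound and Optimality

The entries of Algorithm 2.1 with the same value of $i+j$ can be computed in parallel. The second logarithm therefore cannot be forced by a single long chain of dependent steps. We construct about $\log(1/\varepsilon)$ independent chains, each of which advances quickly only for its own range of step sizes.

Fix a real number $\chi>0$ and an integer $J\ge2$, and put

$$h=\frac1{J\lceil\chi\rceil},\qquad m=J^2\lceil\chi\rceil,\qquad\rho=e^{-h},\qquad\eta=\frac{\chi h}2,\qquad\Lambda=3+\log_2\max\{1,\chi\}.$$

Then $\rho^m=e^{-J}$ and $\eta\le1/4$. We take $J$ so large that

$$m\le e^J,\qquad e^{-J}\le\chi.\tag{3.1}$$

Define $H,B\in R^{m\times m}$ and $p\in R^m$ by

$$H_{ij}=\eta\rho^{|i-j|},\qquad B_{ij}=\mathrm{sign}(i-j)H_{ij},\qquad p_i=\eta\rho^{2i}.$$

The matrix $H$ is positive definite, since its Toeplitz symbol is a positive multiple of the Poisson kernel. The matrix $B$ is skew-symmetric. Its absolute row and column sums are at most $2\eta/(e^h-1)$, so $\|B\|\le\chi$.

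For a finite set $\Gamma\subset[0,1]^m$, let

$$\psi(u)=\max_{a\in\Gamma}\big(a^\top Hu-\tfrac12a^\top Ha\big).$$

The maximizers are the points of $\Gamma$ nearest to $u$ in the norm defined by $H$. We may therefore take $\Gamma$ so dense that

$$\|\xi-Hu\|_\infty\le\tfrac14\eta h\rho^{2m}\qquad\text{for all }u\in[0,1]^m,\ \xi\in\partial\psi(u).\tag{3.2}$$

Let $f(u)=\psi(u)-p^\top u$ on $[0,1]^m$, and $f=+\infty$ elsewhere. Our basic function is

$$\Psi(u,w)=f(u)+f^*(w-Bu).$$

It is convex and polyhedral, with domain $[0,1]^m\times R^m$. Since $B^\top=-B$,

$$(y,v)\in\partial\Psi(u,w)\iff y\in\partial f(u)+Bv\ \text{ and }\ w\in\partial f(v)+Bu.$$

For such a subgradient we have $u,v\in[0,1]^m$. There are $\xi\in\partial\psi(u)$ and $\xi'\in\partial\psi(v)$ for which $a=p-\xi-Bv$ and $a'=p-\xi'-Bu$ satisfy

$$y+a\in N_{[0,1]^m}(u),\qquad w+a'\in N_{[0,1]^m}(v).\tag{3.3}$$

Put $U_j=\rho^{-j}u_j$ and $V_j=\rho^{-j}v_j$. By (3.2),

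$$\left|\frac{a_i}{\eta\rho^i}-\Big[\rho^i-\sum_{j<i}(U_j+V_j)-U_i-\sum_{j>i}\rho^{2(j-i)}(U_j-V_j)\Big]\right|\le\frac{h\rho^m}4.\tag{3.4}$$

The same estimate holds for $a'_i$ with $U$ and $V$ interchanged.

The following lemma bounds the number of new coordinates that one proximal step can reveal.

**Lemma 3.1** *Let $(y,v)\in\partial\Psi(u,w)$, and let $\alpha,\beta>0$ satisfy $\alpha\beta\ge1/5$. Suppose that for some integer $k\ge0$,*

$$u_i=-\alpha y_i,\qquad v_i=-\beta w_i\qquad\text{for all }i>k.$$

*If the last index $l$ with $u_l+v_l>0$ exists and exceeds $k$, then*

$$h(l-k-1)\le\min\left\{\frac{6\Lambda}\chi,\ \frac4{\sqrt{\chi(\alpha+\beta)}}\right\}.$$

**Proof.** By (3.3),

$$u_i=P_{[0,1]}(\alpha a_i),\qquad v_i=P_{[0,1]}(\beta a'_i)\qquad(i>k).\tag{3.5}$$

Put $\Sigma=\sum_{j<l}(U_j+V_j)$. The larger of $u_l,v_l$ is positive, so the corresponding one of $a_l,a'_l$ is positive. Then (3.4) gives

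$$\Sigma+\max\{U_l,V_l\}\le\rho^l(1+h/4)<1.\tag{3.6}$$

In particular, no coordinate of $u$ or $v$ equals one. Hence $u_i\ge\alpha a_i$ and $v_i\ge\beta a'_i$ for $i>k$.

For $k<i<l$, we use (3.4), (3.6) and $\rho^i-\rho^l\ge\rho^l(l-i)h$ to obtain

$$\frac{a_i}{\eta\rho^i}\ \ge\ \rho^i-\Sigma-U_l+\sum_{j=i}^{l-1}V_j-\frac{h\rho^l}4\ \ge\ \frac{\rho^l(l-i)h}2+\sum_{j=i}^{l-1}V_j.$$

The analogous bound holds for $a'_i$. Put $d=l-k-1$, and for $0\le r\le d$ let

$$A_r=\rho^{-l}\sum_{j=l-r}^{l-1}U_j,\qquad A'_r=\rho^{-l}\sum_{j=l-r}^{l-1}V_j.$$

Then $A_0=A'_0=0$ and $A_r+A'_r\le2$. For $1\le r\le d$,

$$A_r-A_{r-1}\ge\alpha\eta\big(rh/2+A'_{r-1}\big),\qquad A'_r-A'_{r-1}\ge\beta\eta\big(rh/2+A_{r-1}\big).\tag{3.7}$$

Summing these inequalities gives

$$2\ge(\alpha+\beta)\eta hd^2/4=(\alpha+\beta)\chi(hd)^2/8,$$

which is the second bound of the lemma.

For the first bound, we may assume $\alpha\ge\beta$ by the symmetry of (3.7). Put $T_r=\sqrt{\beta/\alpha}\,A_r+A'_r\le2$ and $\nu=\eta/3=\chi h/6$. Since $\sqrt{\alpha\beta}>1/3$, (3.7) implies

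$$T_r\ge(1+\nu)T_{r-1}+\nu rh/2.$$

By induction,

$$T_r\ge\frac3\chi\big((1+\nu)^r-1-r\nu\big).$$

Put $s=\nu d$. As $1+\nu\ge2^\nu$, we get $2^s-1-s\le2\chi/3$. For $s\ge3$ the left side is at least $2^{s-1}$. Hence $s\le\Lambda$ in all cases, and $hd=6s/\chi\le6\Lambda/\chi$. □

We now add $J$ copies of $\Psi$ with different weights. For $u=(u^1,\dots,u^J)$ and $w=(w^1,\dots,w^J)$ in $R^{mJ}$, put

$$\Phi(u,w)=\sum_{\ell=1}^J\mu_\ell\big(\Psi(u^\ell,w^\ell)-\Psi(0,0)\big),\qquad\mu_\ell=4^{-\ell}e^{-5J}.$$

For a matrix $Q\in R^{n_0\times mJ}$ with orthonormal columns, define the polyhedron

$$Y_Q=\{(u,w,t)\in R^{n_0}\times R^{n_0}\times R\mid t\ge\Phi(Q^\top u,Q^\top w)\}.$$

Let $E(u,w,t)=u$ and $q_0=(0,0,1)$. We use two problems, both with the feasible initial point $z^0=0$:

$$X=Y_Q,\qquad M=E^\top E,\qquad q=q_0;\tag{3.8}$$

$$X=Y_Q\times R^{n_0},\qquad M=\begin{pmatrix}0&E^\top\\-E&0\end{pmatrix},\qquad q=(q_0,0).\tag{3.9}$$

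Problem (3.8) minimizes $\frac12\|u\|^2+t$ on $Y_Q$. Problem (3.9) is the primal-dual form of minimizing $t$ on $Y_Q$ subject to $u=0$. In both, $\|M\|=1$, and $M$ and $q$ do not depend on $Q$.

**Lemma 3.2** *Under (3.1), both problems are solvable with $D\le e^{2J}$. Their face condition numbers are at most $1+2\chi^2$ and $\sqrt{1+2\chi^2}$ respectively.*

**Proof.** Put $\mathbf B=Q\,\mathrm{diag}(B,\dots,B)Q^\top$ and $w'=w-\mathbf Bu$. In the coordinates $(u,w',t)$, the set $Y_Q$ is given by $t\ge f_1(u)+f_2(w')$, where

$$f_1(u)=\sum_\ell\mu_\ell\big(f((Q^\top u)^\ell)-f(0)\big),\qquad f_2(w')=\sum_\ell\mu_\ell\big(f^*((Q^\top w')^\ell)-f^*(0)\big).$$

By (3.2), $f$ is $m^{3/2}$-Lipschitz on the cube. Also, $f^*$ is $m^{1/2}$-Lipschitz everywhere. By (3.1), both $f_1$ and $f_2$ are Lipschitz on their domains with constant $e^{-3J}\le\chi$.

A face $F$ of $Y_Q$ is the set of maximizers of a linear function. Since $f_1+f_2$ is separable, the projection of $F$ onto the variables $(u,w')$ is a Cartesian product. Moreover, $F$ contains the graph of $f_1+f_2$ over this product.

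Thus, if $u_1,u_2$ are the first components of two points of $F$, we can choose points of $F$ on this graph with these first components and a common $w'$. In the original coordinates their difference is

$$\big(u_1-u_2,\ \mathbf B(u_1-u_2),\ f_1(u_1)-f_1(u_2)\big).$$

Its squared norm is at most $(1+2\chi^2)\|u_1-u_2\|^2$. Every vector in the range of $E\Pi_F$ is a multiple of such a difference $u_1-u_2$. Hence $\|(E\Pi_F)^+\|\le\sqrt{1+2\chi^2}$, which gives both bounds on the condition number.

Choose $\zeta\in\partial\psi(0)-p\subset\partial f(0)$. Then $\|\zeta\|_\infty\le1$, and $\zeta$ minimizes $f^*$. So $w'=Q(\zeta,\dots,\zeta)$ minimizes $f_2$, and $\|w'\|\le m$.

For (3.8), let $u$ minimize $\frac12\|u\|^2+f_1(u)$. Comparison with zero gives $\|u\|\le2e^{-3J}$. For (3.9), take $u=0$ and the multiplier $-Q(\mu_1\zeta,\dots,\mu_J\zeta)$, whose norm is at most one. In either case, setting $w=w'+\mathbf Bu$ and $t=f_1(u)+f_2(w')$ gives a solution. Its norm is at most $2m+3\le e^{2J}$. □

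**Theorem 3.1** *There is an absolute constant $c_1>0$ with the following property. Let $\kappa>1$. Consider either the symmetric problems with $\kappa(M,X)\le\kappa$, and put $\theta=\sqrt\kappa$, or the bilinear problems with $\kappa(M,X)\le\kappa$, and put $\theta=\kappa$. Let $\varepsilon>0$ be sufficiently small in terms of $\kappa$. For $\kappa\ge2$ it suffices that $\varepsilon\le\kappa^{-1/c_1}$.*

*Then every deterministic method that accesses $X$ only through (1.3), and finds an $\varepsilon$-solution of every solvable problem in the class, takes at least*

$$c_1\frac{\sqrt{\theta^2-1}}{\log^2(2\theta)}\,\log^2\frac1\varepsilon$$

*steps on some such problem of dimension $O(\theta\log^3(1/\varepsilon))$.*

**Proof.** Put

$$\chi=\sqrt{(\theta^2-1)/2},\qquad J=\lfloor\tfrac1{13}\log(1/\varepsilon)\rfloor.$$

We take $\varepsilon$ so small that $J\ge2$, (3.1) holds, and $\chi J^2\ge44\Lambda^2$. If $\kappa\ge2$, then $2^{-1/2}\le\chi\le\kappa$, so these conditions hold once $J$ exceeds an absolute multiple of $\log\kappa$.

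Let $K$ be the largest integer with

$$K+1<\frac{\chi J^2}{11\Lambda^2}.\tag{3.10}$$

Then $K\ge\chi J^2/(22\Lambda^2)$, which is of the order claimed. Put $n_0=mJ+2(K+1)=O(\theta J^3)$. By Lemma 3.2, problem (3.8) or (3.9), as appropriate, lies in the class for every $Q$. We construct $Q$ so that $K$ steps do not suffice.

*Answering the steps.* Index the columns of $Q$ by $(\ell,i)$, with $1\le\ell\le J$ and $1\le i\le m$. We keep counters $k_1,\dots,k_J$, initially zero. At any time, exactly the columns with $i\le k_\ell$ have been chosen. Each new column is a unit vector orthogonal to the earlier columns and to the parts $c_u,c_w$ of all queries so far, including the current one. The value of $n_0$ permits this for $K+1$ queries. In (3.9) the last block is unconstrained, so its answer is independent of $Q$. There we may also set $\sigma=0$, because $S=0$.

Given a query, the vectors $\tilde c_u=Q^\top c_u$ and $\tilde c_w=Q^\top c_w$ are already determined, and their entries with $i>k_\ell$ vanish. Let $(u,w,t)$ minimize

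$$\tfrac{1+\sigma}2\|u\|^2+\tfrac12\|w\|^2+\tfrac12t^2-\tilde c_u^\top u-\tilde c_w^\top w-c_tt$$

over the epigraph of $\Phi$. The correct answer on $Y_Q$ is

$$\Big(Qu+\frac{c_u-Q\tilde c_u}{1+\sigma},\ \ Qw+c_w-Q\tilde c_w,\ \ t\Big).\tag{3.11}$$

The vector $(\tilde c_u-(1+\sigma)u,\ \tilde c_w-w,\ c_t-t)$ is normal to the epigraph. Write its last component as $-\lambda$, where $\lambda\ge0$.

If $\lambda=0$, then $w=\tilde c_w$, and $u$ is the projection of $\tilde c_u/(1+\sigma)$ onto the cube. We leave the counters unchanged.

If $\lambda>0$, put $\lambda_\ell=\lambda\mu_\ell$. There are $(y^\ell,v^\ell)\in\partial\Psi(u^\ell,w^\ell)$ with

$$(1+\sigma)u^\ell=\tilde c_u^{\,\ell}-\lambda_\ell y^\ell,\qquad w^\ell=\tilde c_w^{\,\ell}-\lambda_\ell v^\ell.\tag{3.12}$$

If $u^\ell_i+v^\ell_i>0$ for some $i>k_\ell$, we raise $k_\ell$ to the last such index and choose the new columns.

In both cases $u_i^\ell=w_i^\ell=0$ beyond the updated counter. So (3.11) involves only chosen columns, and it remains the correct answer under all later choices.

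*Progress in one step.* Suppose that $\lambda>0$. By (3.12), Lemma 3.1 applies to block $\ell$ with $k$ equal to the old counter and

$$\alpha=\frac{\lambda_\ell}{1+\sigma},\qquad\beta=\frac1{\lambda_\ell}.$$

Here $\alpha\beta\ge1/5$ and $\alpha+\beta\ge\frac15\max\{\lambda_\ell,1/\lambda_\ell\}$.

Put $\bar\chi=\max\{1,\chi\}$. Consecutive numbers $\lambda_\ell$ differ by a factor of four, so at most $\Lambda$ of them lie in $[1/\bar\chi,\bar\chi]$. For these blocks we use the first bound of Lemma 3.1. For the others we use the second bound. Their contributions are dominated by two geometric series with ratio $1/2$ and first term $4\sqrt5/\chi$. Thus one step increases $h\sum_\ell k_\ell$ by at most

$$Jh+\frac{6\Lambda^2}\chi+\frac{16\sqrt5}\chi\le\frac{11\Lambda^2}\chi.\tag{3.13}$$

*The output.* If the method asks for more than $K$ steps, we complete $Q$ by the rule above and are done. Otherwise, let $\hat z$ be its output. We treat

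$$z^+=P_X(\hat z-M\hat z-q)$$

as one more step, and then complete $Q$. If all counters were equal to $m$, we would have $h\sum_\ell k_\ell=J^2$. By (3.10) and (3.13), some block $\ell$ therefore has $k_\ell<m$ after this last step.

Suppose that $R(\hat z)\le e^{-11J}$. We use the notation above for the last step. With $\mathbf n=\hat z-M\hat z-q-z^+\in N_X(z^+)$, we have

$$Mz^++q+\mathbf n=(I-M)(\hat z-z^+).\tag{3.14}$$

The rows of $M$ belonging to $t$ and $w$ vanish. The $t$-component of (3.14) gives $|1-\lambda|\le R(\hat z)$, so $1/2\le\lambda\le3/2$. The $w$-component gives $\lambda\mu_\ell\|v^\ell\|\le R(\hat z)$. Since $\mu_\ell\ge e^{-7J}$,

$$v^\ell_i\le2e^{-4J}\qquad\text{for all }i.$$

We also have $u_i^\ell\le e^{-4J}$ for all $i$. In problem (3.9), the last block of (3.14) gives $\|u^\ell\|\le2R(\hat z)$, which suffices. In problem (3.8), the last query has $c_u=0$ and $\sigma=0$. So (3.3) and (3.12) give $u_i^\ell=P_{[0,1]}(\lambda_\ell a_i)$ for every $i$. The bound follows from $a_i\le\eta(m+2)\le e^J$ and $\lambda_\ell\le e^{-5J}$.

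In block $\ell$ we conclude that

$$\sum_{j=1}^m(U_j+V_j)\le3m\rho^{-m}e^{-4J}\le3e^{-2J}<\tfrac34\rho^m.$$

Now (3.4) gives $a'_m>0$, and (3.5) gives $v_m^\ell>0$. The last step would then have raised $k_\ell$ to $m$, a contradiction. Hence, by Lemma 3.2,

$$R(\hat z)>e^{-11J}\ge e^{-13J}D\ge\varepsilon D,$$

and $\hat z$ is not an $\varepsilon$-solution. □

Theorems 2.1 and 3.1 give (1.4), and with it the following conclusion.

**Corollary 3.1** *Fix $\kappa>1$, and consider the solvable symmetric problems, or the solvable bilinear problems, of all dimensions with $\kappa(M,X)\le\kappa$. As $\varepsilon\to0$, the optimal worst-case number of steps (1.3) for deterministic methods is $\Theta(\log^2(1/\varepsilon))$. In particular, no such method guarantees $R(z^k)\le C\beta^kD$ after $k$ steps with constants $C$ and $\beta<1$ that depend only on $\kappa$.*

**Remark** In the symmetric case every feasible $z$ satisfies $\phi(z)-\phi_{\min}\ge R(z)^2/2$. The same order of lower bound therefore holds for finding a feasible point with objective error at most $\varepsilon D^2$.

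The lower bound does not cover randomized methods or methods that read the rows of $A$. We have not closed the gap of order $\log^2\kappa$ in (1.4) for large $\kappa$. For monotone problems outside Assumption 2.1 we claim no upper bound in terms of $\kappa(M,X)$.
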